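# Differencing along referrals shows that generalized least squares overcomes the critical threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Respondent-driven sampling (RDS) recruits participants through their peers, so its observations are dependent. In the Markov model for RDS, the variance of the average of $n$ observations can decay more slowly than $n^{-1}$. Roch and Rohe proved that the generalized least squares (GLS) estimator has variance $O(n^{-1})$ when the referrals form a complete binary tree. This paper gives a short proof of their theorem. Subtracting a multiple of each recruiter's value from the recruit's value decorrelates one eigenfunction of the transition matrix. These differencing operations commute, so their product handles every eigenfunction. The argument uses a single step of the Markov chain and needs no selection of paths, no linear system, and no separate case for repeated eigenvalues. It applies unchanged to every referral tree of bounded degree.

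## 1 Introduction

Respondent-driven sampling (RDS) surveys a population that has no sampling frame by asking each participant to recruit further participants [Hec97]. It is widely used in HIV research. Because people tend to recruit others who resemble them, an RDS sample can carry much less information than an independent sample of the same size.

This loss has been quantified by modeling the sample as a Markov chain indexed by the referral tree [GS09, Roh19]. In that model, [Roh19] identified a critical referral rate, above which the variance of the sample average is no longer $O(n^{-1})$. For the complete binary tree, [RR17] showed that the generalized least squares (GLS) estimator has variance $O(n^{-1})$ on both sides of the threshold, and anticipated that the same is true for other trees. Later, [YHRR20] established asymptotic normality of GLS in a model with two blocks. Under a dense blockmodel, [ZRR18] bounded the error of a different, post-stratified estimator. The argument in [RR17] is the only proof of the general theorem that we know of.

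This paper gives a simpler proof. As in [RR17], we compare GLS with an explicit weighted average. Here that average is the ordinary sample mean, taken after the data have been differenced once for each eigenvalue.

**A simple motivating example.** Consider the two-group model of [GS09]. Half of the population has outcome $1$ and half has outcome $0$. A recruit shares the recruiter's outcome with probability $p\in(0,1)$. Put $\lambda=2p-1$. On a binary tree, the sample average is above the critical threshold when $2\lambda^2>1$. Now replace the outcome of each recruit by

$$
\frac{(\text{recruit's outcome})-\lambda\,(\text{recruiter's outcome})}{1-\lambda}.
$$

Whatever has happened earlier in the study, this quantity has conditional mean $1/2$. So the new values are uncorrelated, and their average has variance $O(n^{-1})$. This is the Cochrane–Orcutt transformation from time series [CO49], with the recruiter in place of the previous observation. The general proof applies it repeatedly.

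## 2 Preliminaries

The model and notation follow [RR17]. The population is the node set $\{1,\dots,N\}$ of a social network $G$, with $N\ge2$. Referrals are governed by an $N\times N$ transition matrix $P$, which is irreducible and reversible with stationary distribution $\pi$.

The referral tree $\mathbb T$ has $n$ nodes and root $0$. For $\tau\neq0$, write $\tau'$ for the parent of $\tau$, and set $0'=0$. Number the nodes $0,\dots,n-1$ so that parents come before their children. The *$(\mathbb T,P)$-walk on $G$* is the process with $X_0\sim\pi$ and

$$
\mathbb P(X_\tau=j\mid X_0,\dots,X_{\tau-1})=P_{X_{\tau'},\,j}\qquad\text{for }\tau\ge1. \tag{1}
$$

Every $X_\tau$ then has distribution $\pi$. For a fixed real-valued feature $y$ on the population, we observe the vector $Y$ with entries $Y_\tau=y(X_\tau)$. The quantity to estimate is $\mu=\sum_i y(i)\pi_i$.

The only outside result we use is the spectral theorem for irreducible reversible chains [LPW09, Lemmas 12.1 and 12.2]. It says that $P$ has real eigenvalues

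$$
1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N\ge-1,
$$

with real eigenfunctions $f_1\equiv1,f_2,\dots,f_N$ that form an orthonormal basis for $\langle f,h\rangle_\pi=\sum_i f(i)h(i)\pi_i$. Let $\beta_\ell=\langle y,f_\ell\rangle_\pi$, and let $F_\ell\in\mathbb R^n$ be the random vector with entries $f_\ell(X_\tau)$. With $\mathbf 1$ the vector of ones,

$$
Y=\mu\mathbf 1+\sum_{\ell=2}^N\beta_\ell F_\ell. \tag{2}
$$

By orthonormality, each entry of $F_\ell$ has mean $0$ and variance $1$ for $\ell\ge2$.

Below, $\|\cdot\|$ denotes the Euclidean norm and its operator norm, and $\operatorname{sd}$ denotes standard deviation.

## 3 GLS for RDS

Let $\Sigma$ be the covariance matrix of $Y$. As in [RR17], take $\Sigma$ to be nonsingular and define

$$
\hat\mu_{\mathrm{GLS}}=\frac{\mathbf 1^T\Sigma^{-1}Y}{\mathbf 1^T\Sigma^{-1}\mathbf 1}.
$$

Its variance is $(\mathbf 1^T\Sigma^{-1}\mathbf 1)^{-1}$. The Cauchy–Schwarz inequality $(g^T\mathbf 1)^2\le(g^T\Sigma g)(\mathbf 1^T\Sigma^{-1}\mathbf 1)$ gives the optimality property of GLS [Ait36]:

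$$
\operatorname{Var}(\hat\mu_{\mathrm{GLS}})\le\operatorname{Var}(g^TY)\qquad\text{whenever }g^T\mathbf 1=1. \tag{3}
$$

### 3.1 Main result

The last sentence of the following theorem is the main result of [RR17] (their Theorem 3.1).

**Theorem 3.1 (Main Result).** *Let $P$ be irreducible and reversible, and let $\mathbb T$ be any rooted tree on $n$ nodes in which each node has at most $m$ children. Under the $(\mathbb T,P)$-walk on $G$,*

$$
\operatorname{Var}(\hat\mu_{\mathrm{GLS}})\le\frac1n\Big(C^{N-1}\sum_{\ell=2}^N|\beta_\ell|\Big)^2,\qquad\text{where } C=\frac{1+\sqrt{m+1}}{1-\lambda_2}.
$$

*In particular, for fixed $P$ and $y$, the GLS estimator on the complete binary tree has variance $O(n^{-1})$ as $n\to\infty$.*

The whole proof is in Section A.1.

For comparison, the proof in [RR17] fixes a level near the leaves and chooses disjoint paths descending from it. It computes multi-step conditional expectations along these paths and solves a Vandermonde system to cancel them. It then applies the conditional variance formula, the conditional independence of the paths, and a count of the nodes on the chosen level. Repeated eigenvalues require a reduced system. Section A.1 replaces all of these steps with the one-step calculation from the motivating example and the fact that polynomials in one matrix commute.

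The use of (2) and (3), and the idea of cancelling eigenvalues with signed weights on successive generations, are due to [RR17]. Indeed, their Vandermonde system is solved by the coefficients of a product of factors $(x-\lambda_\ell)/(1-\lambda_\ell)$. The one-step calculation is a standard martingale argument. What is new is to keep the product in factored form and let it act on the whole tree. Each eigenfunction is then decorrelated by its own factor, and the other factors need only be bounded.

The same transformation also recovers the second theorem of [RR17]. There, a *rank-two model* is one whose auto-covariance function $\sum_{\ell\ge2}\beta_\ell^2\lambda_\ell^d$ equals $\beta^2\lambda^d$ for all $d\ge0$, for some $\beta,\lambda\in\mathbb R$.

**Theorem 3.2 (From [RR17]).** *For a rank-two model on any tree with $n\ge2$ nodes,*

$$
\operatorname{Var}(\hat\mu_{\mathrm{GLS}})=\frac{(1+\lambda)\beta^2}{(1-\lambda)n+2\lambda}.
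$$

*Hence $n\operatorname{Var}(\hat\mu_{\mathrm{GLS}})\to\beta^2(1+\lambda)/(1-\lambda)$.*

This is proved in Section A.2. It is not needed for Theorem 3.1.

**Remark 3.1.** Theorem 3.1 needs some condition on the tree. Suppose that the root recruits all $n-1$ other participants. If $g^T\mathbf 1=1$, then

$$
\operatorname{Var}(g^TY)\ge\operatorname{Var}\big(\mathbb E[g^TY\mid X_0]\big)=\sum_{\ell=2}^N\beta_\ell^2\big(g_0+(1-g_0)\lambda_\ell\big)^2 .
$$

A term with $\beta_\ell\ne0$ vanishes only at $g_0=-\lambda_\ell/(1-\lambda_\ell)$. So if two distinct eigenvalues in this sum have nonzero coefficients, the right side has a positive minimum over $g_0$, which does not depend on $n$.

## 4 Summary

This paper proves the $O(n^{-1})$ variance bound for GLS by differencing the sample along its referrals. The shape of the tree enters only through the largest number of referrals made by one participant. The bound therefore covers unbalanced trees and chains that end early, provided that each participant has a limited number of coupons.

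As in [RR17], the network is held fixed as $n$ grows, and the constant in Theorem 3.1 is not meant to be sharp. The theorem concerns GLS with the true covariance matrix. It makes no claim about feasible versions that estimate $\Sigma$ from the sample.

## References

[Ait36] A. C. Aitken. On least squares and linear combination of observations. *Proceedings of the Royal Society of Edinburgh*, 55:42–48, 1936.

[CO49] D. Cochrane and G. H. Orcutt. Application of least squares regression to relationships containing auto-correlated error terms. *Journal of the American Statistical Association*, 44(245):32–61, 1949.

[GS09] S. Goel and M. J. Salganik. Respondent-driven sampling as Markov chain Monte Carlo. *Statistics in Medicine*, 28(17):2202–2229, 2009.

[Hec97] D. D. Heckathorn. Respondent-driven sampling: a new approach to the study of hidden populations. *Social Problems*, 44(2):174–199, 1997.

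[LPW09] D. A. Levin, Y. Peres, and E. L. Wilmer. *Markov Chains and Mixing Times*. American Mathematical Society, 2009.

[Roh19] K. Rohe. A critical threshold for design effects in network sampling. *Annals of Statistics*, 47(1):556–582, 2019.

[RR17] S. Roch and K. Rohe. Generalized least squares can overcome the critical threshold in respondent-driven sampling. arXiv:1708.04999, 2017.

[YHRR20] Y. Yan, B. Hanlon, S. Roch, and K. Rohe. Asymptotic seed bias in respondent-driven sampling. *Electronic Journal of Statistics*, 14(1):1577–1610, 2020.

[ZRR18] Y. Zhang, K. Rohe, and S. Roch. Reducing seed bias in respondent-driven sampling by estimating block transition probabilities. arXiv:1812.01188, 2018.

## A Technical results

### A.1 Proof of Theorem 3.1

*Proof.* Define the $n\times n$ matrices $S$ and $D_2,\dots,D_N$ by

$$
(Sv)_\tau=v_{\tau'},\qquad D_\ell=\frac{I-\lambda_\ell S}{1-\lambda_\ell},
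$$

recalling that $0'=0$. The $D_\ell$ are polynomials in $S$, so they commute. Since $S\mathbf 1=\mathbf 1$, we have $D_\ell\mathbf 1=\mathbf 1$. Each coordinate of $v$ appears at most $m+1$ times in $Sv$, so $\|S\|\le\sqrt{m+1}$ and $\|D_\ell\|\le C$.

The vector $D_\ell F_\ell$ has entries

$$
(D_\ell F_\ell)_\tau=\frac{f_\ell(X_\tau)-\lambda_\ell f_\ell(X_{\tau'})}{1-\lambda_\ell}, \tag{4}
$$

each with standard deviation at most $2/(1-\lambda_2)\le C$. By (1) and $Pf_\ell=\lambda_\ell f_\ell$, the entry at $\tau\ge1$ has conditional mean zero given $X_0,\dots,X_{\tau-1}$. These variables determine all earlier entries, so the entries are uncorrelated. Hence

$$
\operatorname{sd}(u^TD_\ell F_\ell)\le C\|u\|\qquad\text{for all }u\in\mathbb R^n. \tag{5}
$$

Now take $g^T=n^{-1}\mathbf 1^TD_2\cdots D_N$, which satisfies $g^T\mathbf 1=1$. For each $\ell$, move the factor $D_\ell$ to the right end of the product. This writes $g^T=u_\ell^TD_\ell$, where $u_\ell^T$ is $n^{-1}\mathbf 1^T$ times the other $N-2$ factors, and so $\|u_\ell\|\le C^{N-2}/\sqrt n$. By (3), (2), the triangle inequality, and (5),

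$$
\operatorname{sd}(\hat\mu_{\mathrm{GLS}})\le\operatorname{sd}(g^TY)\le\sum_{\ell=2}^N|\beta_\ell|\operatorname{sd}(u_\ell^TD_\ell F_\ell)\le\frac{C^{N-1}}{\sqrt n}\sum_{\ell=2}^N|\beta_\ell|. \qquad\square
$$

### A.2 Proof of Theorem 3.2

*Proof.* Since $\Sigma$ is nonsingular, $\beta^2=\operatorname{Var}(Y_0)>0$. The rank-two identity at $d=0,1,2$ gives $\sum_{\ell\ge2}\beta_\ell^2(\lambda_\ell-\lambda)^2=0$. So $y-\mu$ is an eigenfunction of $P$ with eigenvalue $\lambda<1$.

Let $D=(I-\lambda S)/(1-\lambda)$. This matrix fixes $\mathbf 1$. It is invertible because it is triangular with nonzero diagonal. By the argument following (4), applied to $y-\mu$, the entries of $DY$ are uncorrelated. The entry at the root is $Y_0$, with variance $\beta^2$. For $\tau\ge1$, (1) gives $\operatorname{Cov}(Y_\tau,Y_{\tau'})=\lambda\beta^2$, so the entry at $\tau$ has variance

$$
\frac{(1-\lambda^2)\beta^2}{(1-\lambda)^2}=\frac{1+\lambda}{1-\lambda}\,\beta^2.
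$$

Thus $D\Sigma D^T$ is a nonsingular diagonal matrix with these variances on its diagonal. Using $D\mathbf 1=\mathbf 1$,

$$
\mathbf 1^T\Sigma^{-1}\mathbf 1=\mathbf 1^T(D\Sigma D^T)^{-1}\mathbf 1=\frac1{\beta^2}\Big(1+(n-1)\frac{1-\lambda}{1+\lambda}\Big)=\frac{(1-\lambda)n+2\lambda}{(1+\lambda)\beta^2}.
$$

The variance of $\hat\mu_{\mathrm{GLS}}$ is the reciprocal. $\square$
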